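\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\bA{{\bf A}} \def\bB{{\bf B}} \def\bC{{\bf C}} \def\bD{{\bf D}}
\def\bG{{\bf G}} \def\bI{{\bf I}} \def\bL{{\bf L}} \def\bP{{\bf P}}
\def\bU{{\bf U}} \def\bW{{\bf W}} \def\bX{{\bf X}} \def\bY{{\bf Y}}
\def\bZ{{\bf Z}}
\def\HH{\mathrm{H}}
\def\tr{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Generalized Quadratic Matrix Programming:\\
Both Surrogate Bounds From One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two theorems of Jin, Zheng, Chen and Xiao on which generalized quadratic matrix programming (GQMP) rests. The theorems provide a tangent concave lower bound and a tangent convex upper bound for $g(\bX^\HH\bA\bX)$, where $\bA$ is Hermitian and $g$ is differentiable, convex and matrix monotone. Completing a square writes the upper bound as a pointwise maximum of convex functions. The lower bound then needs no convexity argument of its own: up to sign, it is the upper bound for the negated tangent plane of $g$. The hypotheses and the bounds are unchanged, and neither Kronecker products nor convexity of matrix-valued maps is used. We also prove directly that every limit point of the GQMP algorithm is a Fritz John point, and hence a Karush-Kuhn-Tucker (KKT) point under a constraint qualification. The original convergence statement has no such qualification, and a scalar example shows that one is needed.
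\end{abstract}

\begin{IEEEkeywords}
Generalized quadratic matrix programming, matrix monotonicity, surrogate functions, inner approximation, Fritz John conditions.
\end{IEEEkeywords}

\section{Introduction}
Non-convex design problems in communications are often handled by solving a sequence of convex ones. At each step, the objective and the constraint functions are replaced by concave lower bounds that touch them at the current point. The iterates then stay feasible and the objective never decreases. For a given class of problems, the main task is to find such bounds.

Several constructions are available. In \cite{marks}, Marks and Wright formulated the inner approximation method for general non-convex constraints. The works \cite{dinh1,dinh2} treated differences of maps that are convex in the semidefinite order, and obtained matrix-valued bounds by linearizing one of the two maps. In \cite[Corollary 4]{cui}, Cui, Pang and Sen built a convex upper bound for a univariate convex function of a scalar function, by composing the monotone parts of the former with convex and concave bounds of the latter. Convergence to Karush-Kuhn-Tucker (KKT) points under constraint qualifications was studied in \cite{lu,raza,scutari}.

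Motivated by linear precoding with arbitrary input distributions, Jin, Zheng, Chen and Xiao \cite{jin} introduced generalized quadratic matrix programming (GQMP), whose building blocks have the form $g(\bX^\HH\bA\bX)$. Their main results, Theorems 1 and 2 of \cite{jin}, give a concave lower bound and a convex upper bound for each block. The two theorems are proved there by different methods, each in two cases. The lower bound uses two Taylor inequalities, vectorization, and the definiteness of Kronecker products. The upper bound uses convexity in the semidefinite order and a composition argument. The shortest alternative that we can assemble from earlier work combines the matrix-valued bounds of \cite{dinh1,dinh2} with the composition rule of \cite[Sec. 3.6.2]{boyd}, in analogy with \cite{cui}. That route still has to establish convexity of matrix-valued maps and then transfer it through $g$.

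\subsection{Contributions}
First, we prove Theorems 1 and 2 of \cite{jin} at full strength with a single convexity argument. Both cases of Theorem 2 follow from the one line \eqref{key}, and Theorem 1 is an application of Theorem 2. We use only three facts about real-valued convex functions: they stay convex under affine substitution, they stay convex under pointwise maxima, and they lie above their tangent planes. The bounds themselves are due to \cite{jin}. Writing a square as a maximum of affine functions is also classical, and underlies, for instance, the quadratic transform of \cite{shen}. What we add is to take this maximum outside $g$, and to reduce one theorem to the other.

Second, we derive the convergence result without the appeal to \cite{marks} made in \cite{jin}. Proposition 1 of \cite{jin} asserts that all limit points of the GQMP algorithm are KKT points. In that generality the assertion is false, so we prove a corrected version: limit points are always Fritz John points, and they are KKT points under the Mangasarian-Fromovitz condition. We also show that the Fritz John conclusion cannot be improved. Convergence results of this kind are known \cite{lu,raza,scutari}, and the device of carrying a strictly feasible point from the limit to nearby iterates is standard; see \cite{raza}.

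\subsection{Notations}
We regard $\mathbb{C}^{n\times r}$ and the set $\mathbb{H}^r$ of Hermitian $r\times r$ matrices as real vector spaces. The words affine, convex and differentiable refer to this structure. We write $(\cdot)^\HH$ for the conjugate transpose, $\|\cdot\|$ for the Frobenius norm, $\succeq$ for the semidefinite order, and $[t]^+=\max(t,0)$. Grouping the eigenvalues of $\bA\in\mathbb{H}^n$ by sign gives $\bA=\bA^{(+)}+\bA^{(-)}$ with $\bA^{(+)}\succeq{\bf 0}\succeq\bA^{(-)}$. The gradient $\nabla g(\bW)$ is the Hermitian matrix $\bG$ for which the derivative of $g$ at $\bW$ is $\bP\mapsto\tr(\bP\bG)$. Two real-valued functions are \emph{tangent} at a point if they have the same value and the same derivative there (equivalently, the same value and complex gradient).

Section II states the bounds and the convergence results. Section III gives the counterexample, and Section IV concludes. The proofs are in the two appendices.

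\section{Generalized Quadratic Matrix Programming}
A function $g:\mathbb{H}^r\to\mathbb{R}$ is matrix nondecreasing (MND) if $\bW_1\succeq\bW_2$ implies $g(\bW_1)\ge g(\bW_2)$. It is matrix nonincreasing (MNI) if $-g$ is MND. Let $\mathcal{G}$ consist of the differentiable convex functions that are MND or MNI. The GQMP problem of \cite{jin} is
\begin{equation}\label{gqmp}
\underset{\bX\in\mathcal{X}}{\mathrm{maximize}}\;\; f_0(\bX)
\qquad \mathrm{subject\;to}\;\; f_j(\bX)\ge 0,\quad j=1,\dots,J,
\end{equation}
where $\mathcal{X}\subset\mathbb{C}^{n\times r}$ is compact and convex, and
\begin{equation}\label{rep}
f_j(\bX)=\sum_{k=1}^{K_j}\alpha_{jk}\,g_{jk}(\bX^\HH\bA_{jk}\bX),
\qquad \alpha_{jk}\in\mathbb{R},\quad g_{jk}\in\mathcal{G},\quad \bA_{jk}\in\mathbb{H}^n.
\end{equation}

\subsection{Motivation}
The idea of the proof is visible in one real variable. If $g$ is convex and nondecreasing, then
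\[
g(x^2)=\max_y\, g\big(x^2-(x-y)^2\big)=\max_y\, g(2xy-y^2).
\]
Subtracting the square can only lower $g$, changes nothing when $y=x$, and leaves an argument that is affine in $x$. Hence $g(x^2)$ is convex. All three observations remain true for matrices.

\subsection{Lower and Upper Bounds}
Fix $g\in\mathcal{G}$, $\bA\in\mathbb{H}^n$ and $\bX_0\in\mathbb{C}^{n\times r}$. Split $\bA=\bB+\bC$, where
\begin{equation}\label{split}
(\bB,\bC)=
\begin{cases}
(\bA^{(+)},\bA^{(-)}), & g \text{ is MND},\\
(\bA^{(-)},\bA^{(+)}), & g \text{ is MNI}.
\end{cases}
\end{equation}
If $g$ has both properties, either choice is allowed. Define
\begin{align}
\bL(\bX)&=\bX^\HH\bA\bX-(\bX-\bX_0)^\HH\bB(\bX-\bX_0),\label{L}\\
\bU(\bX)&=\bX^\HH\bA\bX-(\bX-\bX_0)^\HH\bC(\bX-\bX_0).\label{U}
\end{align}
Expanding gives $\bL(\bX)=\bX^\HH\bC\bX+\bX^\HH\bB\bX_0+\bX_0^\HH\bB\bX-\bX_0^\HH\bB\bX_0$, and the same expression for $\bU(\bX)$ with $\bB$ and $\bC$ exchanged. Thus $(\bL,\bU)$ is exactly the pair called $(\bL_1,\bU_1)$ in \cite{jin} when $g$ is MND, and $(\bL_2,\bU_2)$ when $g$ is MNI.

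\begin{theorem}[{\cite[Theorem 1]{jin}}]
Let $\bW_0=\bX_0^\HH\bA\bX_0$ and $\bG=\nabla g(\bW_0)$. The function
\[
l(\bX;\bX_0)=g(\bW_0)+\tr\big[(\bL(\bX)-\bW_0)\bG\big]
\]
is concave in $\bX$, is at most $g(\bX^\HH\bA\bX)$ for all $\bX$, and is tangent to $g(\bX^\HH\bA\bX)$ at $\bX_0$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 2]{jin}}]
The function
\[
u(\bX;\bX_0)=g\big(\bU(\bX)\big)
\]
is convex in $\bX$, is at least $g(\bX^\HH\bA\bX)$ for all $\bX$, and is tangent to $g(\bX^\HH\bA\bX)$ at $\bX_0$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

\subsection{The Algorithm and Its Limit Points}
Let $l_{jk}$ and $u_{jk}$ be the bounds for the blocks in \eqref{rep}, and put
\[
\bar f_j(\bX;\bX_0)=\sum_{k:\,\alpha_{jk}>0}\alpha_{jk}\,l_{jk}(\bX;\bX_0)
+\sum_{k:\,\alpha_{jk}<0}\alpha_{jk}\,u_{jk}(\bX;\bX_0).
\]
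By Theorems 1 and 2, $\bar f_j(\cdot\,;\bX_0)$ is a concave lower bound of $f_j$, tangent to it at $\bX_0$. It is also jointly continuous in $(\bX,\bX_0)$, because a differentiable convex function on an open convex set has a continuous gradient \cite[Corollary 25.5.1]{rock}.

The GQMP algorithm of \cite{jin} starts from a feasible point $\bX_0$ of \eqref{gqmp}. For $m=0,1,\dots$, it takes as $\bX_{m+1}$ any solution of
\begin{equation}\label{sub}
\underset{\bX\in\mathcal{X}}{\mathrm{maximize}}\;\; \bar f_0(\bX;\bX_m)
\qquad \mathrm{subject\;to}\;\; \bar f_j(\bX;\bX_m)\ge 0,\quad j=1,\dots,J.
\end{equation}
We omit the stopping test, since our concern is with limit points. If $\bX_m$ is feasible for \eqref{gqmp}, then the feasible set of \eqref{sub} is compact, contains $\bX_m$, and lies in the feasible set of \eqref{gqmp}. By induction, all iterates exist and are feasible.

For a feasible point $\bX_\star$, let $\mathcal{A}=\{0\}\cup\{j\ge1: f_j(\bX_\star)=0\}$. Let $d_j(\bY)$ be the derivative of $f_j$ at $\bX_\star$ applied to $\bY-\bX_\star$; this is an affine function of $\bY$. We call $\bX_\star$ a \emph{Fritz John point} if there are $\lambda_j\ge0$, $j\in\mathcal{A}$, not all zero, such that
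\begin{equation}\label{fj}
\sum_{j\in\mathcal{A}}\lambda_j d_j(\bY)\le 0\qquad\text{for all }\bY\in\mathcal{X}.
\end{equation}
It is a \emph{KKT point} if one can take $\lambda_0=1$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $\bX_\star$ if some $\bY\in\mathcal{X}$ has $d_j(\bY)>0$ for all $j\in\mathcal{A}\setminus\{0\}$.

\begin{proposition}
Each limit point $\bX_\star$ of $\{\bX_m\}$ is a Fritz John point of \eqref{gqmp}. It is a KKT point if MFCQ holds at $\bX_\star$, and in particular whenever $J=0$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

Convex power and interference constraints can be absorbed into $\mathcal{X}$, so problems with only such constraints have $J=0$. In general the iterates depend on the chosen representation \eqref{rep}. The next result shows that Proposition 1 is the strongest description of limit points that is valid for all representations and all feasible starting points.

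\begin{proposition}
The functions $f_0,\dots,f_J$ have representations of the form \eqref{rep} for which the algorithm, started at any Fritz John point of \eqref{gqmp}, stays at that point.
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

\subsection{Discussions}
Some functions used in precoding are finite only on part of $\mathbb{H}^r$. An example is $-\log\det(\bI+\bW)$, taken to be $+\infty$ unless $\bI+\bW$ is positive definite. Appendix A applies verbatim to a convex MND or MNI function with values in $\mathbb{R}\cup\{+\infty\}$, provided it is finite and differentiable near $\bW_0$. If this holds for every block at every $\bX_0\in\mathcal{X}$, then Proposition 1 also holds for any sequence of solutions of \eqref{sub}. Indeed, its proof uses continuity of $\bar f_j$ only near $(\bX_\star,\bX_\star)$.

\section{Example: A Limit That Is Not a KKT Point}
Take $n=r=J=1$, $\mathcal{X}=\{x\in\mathbb{C}:|x|\le3\}$, and all $\bA_{jk}=1$. The functions
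\[
g_0(w)=w,\qquad g_1(w)=([w-1]^+)^2,\qquad g_2(w)=([1-w]^+)^2
\]
belong to $\mathcal{G}$. Let
\[
f_0(x)=-g_0(|x|^2)=-|x|^2,\qquad
f_1(x)=g_1(|x|^2)+g_2(|x|^2)=(|x|^2-1)^2.
\]
At a real point $a\in(1,2]$, the lower bound for the block $g_2$ is identically zero, and
\[
\bar f_0(x;a)=-|x|^2,\qquad
\bar f_1(x;a)=(a^2-1)\big(4a\,\mathrm{Re}\,x-3a^2-1\big).
\]
Problem \eqref{sub} therefore has the unique solution $(3a^2+1)/(4a)\in(1,a)$. Starting from $x_0=2$, we get
\[
0<x_{m+1}-1=\frac{3x_m-1}{4x_m}\,(x_m-1)<\frac34\,(x_m-1),
\]
so $x_m\to1$. At this limit, $d_1\equiv0$ and $d_0(0)=2$. Thus \eqref{fj} forces $\lambda_0=0$, and the limit is not a KKT point.

This contradicts Proposition 1 of \cite{jin} as stated there. Each subproblem is strictly feasible, since $\bar f_1(a;a)>0$. Hence assuming Slater's condition at every iteration would not repair the statement.

\section{Conclusion}
We have obtained both GQMP bounds, in their original generality, from one completed square. The resulting algorithm has only Fritz John points as limit points. A constraint qualification makes them KKT points, and it cannot be omitted in general.

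\section*{Appendix A\\ Proofs of Theorems 1 and 2}
Write $h(\bX)=g(\bX^\HH\bA\bX)$. We prove Theorem 2 first.

\begin{IEEEproof}[Proof of Theorem 2]
By \eqref{split}, for any $\bD\in\mathbb{C}^{n\times r}$, subtracting $\bD^\HH\bC\bD$ from the argument of $g$ cannot lower its value, and subtracting $\bD^\HH\bB\bD$ cannot raise it. Hence
\begin{equation}\label{key}
h(\bX)\;\le\; g\big(\bU(\bX)\big)\;=\;
\max_{\bY\in\mathbb{C}^{n\times r}} g\Big(\bU(\bX)-(\bX-\bY)^\HH\bB(\bX-\bY)\Big),
\end{equation}
with the maximum attained at $\bY=\bX$. For fixed $\bY$, the last argument of $g$ is affine in $\bX$, because its quadratic part is $\bX^\HH(\bA-\bC-\bB)\bX={\bf 0}$. So $u$ is a pointwise maximum of convex functions, and is convex. Finally, $u-h$ is nonnegative and vanishes at $\bX_0$, so its derivative vanishes there too.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 1]
Let $T(\bW)=g(\bW_0)+\tr[(\bW-\bW_0)\bG]$ be the tangent plane of $g$ at $\bW_0$, so that $T\le g$. This affine function is monotone in the same direction as $g$, because
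\[
\tr(\bP\bG)\le g(\bW_0+\bP)-g(\bW_0)\le0
\]
for all $\bP\preceq{\bf 0}$ if $g$ is MND, and for all $\bP\succeq{\bf 0}$ if $g$ is MNI. Therefore Theorem 2 applies to $-T\in\mathcal{G}$, with $\bB$ and $\bC$ exchanged. The convex upper bound that it gives is $-T(\bL(\bX))=-l(\bX;\bX_0)$. Hence $l$ is concave and $l(\bX;\bX_0)\le T(\bX^\HH\bA\bX)\le h(\bX)$. Since $h-l$ is nonnegative and vanishes at $\bX_0$, its derivative vanishes there too.
\end{IEEEproof}

\section*{Appendix B\\ Proofs of Propositions 1 and 2}
\begin{IEEEproof}[Proof of Proposition 1]
For every $\bZ$ that is feasible for \eqref{sub},
\begin{equation}\label{ascent}
f_0(\bX_{m+1})\ge\bar f_0(\bX_{m+1};\bX_m)\ge\bar f_0(\bZ;\bX_m).
\end{equation}
Taking $\bZ=\bX_m$ shows that $f_0(\bX_m)$ is nondecreasing. By continuity, $\bX_\star$ is feasible and $f_0(\bX_m)\le f_0(\bX_\star)$ for all $m$.

Suppose that some $\bY\in\mathcal{X}$ has $d_j(\bY)>0$ for all $j\in\mathcal{A}$. For small $t>0$, the point $\bZ=\bX_\star+t(\bY-\bX_\star)\in\mathcal{X}$ satisfies
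\[
\bar f_0(\bZ;\bX_\star)>f_0(\bX_\star),\qquad
\bar f_j(\bZ;\bX_\star)>0,\quad j=1,\dots,J.
\]
This follows from tangency for $j\in\mathcal{A}$, and from $\bar f_j(\bX_\star;\bX_\star)>0$ for the other $j$. Fix such a $\bZ$. By continuity, the inequalities persist when the second argument of each $\bar f_j$ is replaced by an iterate $\bX_m$ close enough to $\bX_\star$. Then $\bZ$ is feasible for \eqref{sub}, and \eqref{ascent} gives $f_0(\bX_{m+1})>f_0(\bX_\star)$, a contradiction.

Thus the convex set $\{(d_j(\bY))_{j\in\mathcal{A}}:\bY\in\mathcal{X}\}$ misses the open positive orthant. Two disjoint nonempty convex sets in a finite-dimensional space are weakly separated by a hyperplane \cite[Sec. 2.5.1]{boyd}. So there is a nonzero vector $(\lambda_j)_{j\in\mathcal{A}}$ with
\[
\sum_{j\in\mathcal{A}}\lambda_jd_j(\bY)\le\sum_{j\in\mathcal{A}}\lambda_jp_j
\qquad\text{for all }\bY\in\mathcal{X}\text{ and all }p_j>0.
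\]
Letting one $p_j$ tend to infinity shows that $\lambda_j\ge0$. Letting all $p_j$ tend to zero gives \eqref{fj}.

If MFCQ holds and $\lambda_0=0$, the point $\bY$ supplied by MFCQ violates \eqref{fj}. So under MFCQ we have $\lambda_0>0$, and we may rescale to $\lambda_0=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 2]
Append the two cancelling terms $\tr(\bX^\HH\bX)$ and $-\tr(\bX^\HH\bX)$ to each sum in \eqref{rep}. For $g=\tr$ and $\bA=\bI$, the bounds are $l=\|\bX\|^2-\|\bX-\bX_0\|^2$ and $u=\|\bX\|^2$. The new lower bound of $f_j$ is therefore $\bar f_j(\bX;\bX_0)-\|\bX-\bX_0\|^2$.

Start at a Fritz John point $\bX_\star$, and let $\bY$ be the next iterate. For every $j\in\mathcal{A}$,
\[
f_j(\bX_\star)\le\bar f_j(\bY;\bX_\star)-\|\bY-\bX_\star\|^2
\le f_j(\bX_\star)+d_j(\bY)-\|\bY-\bX_\star\|^2.
\]
The first inequality follows from optimality of $\bY$ when $j=0$, and from its feasibility otherwise. The second follows from concavity and tangency. Hence $d_j(\bY)\ge\|\bY-\bX_\star\|^2$ for all $j\in\mathcal{A}$, and \eqref{fj} forces $\bY=\bX_\star$.
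\end{IEEEproof}

\end{document}
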